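\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Largest Singular Values of High Powers]{Largest Singular Values of High Powers of Elliptic and Deformed Ginibre Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=D+G$, where $G$ is an $N\times N$ Ginibre matrix and $D$ is an independent matrix, not necessarily normal, with a non-scalar strong limit. We study the singular values of $p(X)^n$ for an entire function $p$, when first $N\to\infty$ and then $n\to\infty$. We assume that the maximum $M$ of $|p|$ over the limiting spectral region of $X$ is attained at finitely many points, none of them in the limiting spectrum of $D$. We prove that
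$$\|p(X)^n\|^2\sim e\,\kappa\, n\,M^{2n}$$
with an explicit $\kappa$, and we find the distribution of the singular values of this order. It is a finite sum of rescaled copies of a universal law, which depends only on an order of contact. The results cover powers and exponentials of Gaussian elliptic matrices. For these matrices we also show that the Fuss--Catalan equation holds exactly in every degree, once powers are replaced by Chebyshev polynomials.
\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be an $N\times N$ matrix with independent centered complex Gaussian entries of variance $1/N$, and let $D$ be an $N\times N$ matrix independent of $G$. Suppose that $D$ \emph{converges strongly} to an element $d$ of a $C^*$-algebra with a faithful tracial state $\tau$. This means that, almost surely, the normalized trace and the norm of every polynomial in $D,D^*$ tend to the trace and the norm of the same polynomial in $d,d^*$. By Male's theorem \cite{male}, the matrix $X=D+G$ then converges strongly to
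$$x=d+c\,,$$
where $c$ is a circular element, $\tau(cc^*)=1$, which is $*$-free from $d$. Our results are statements about $x$, so they apply to any sequence of matrices with this strong limit.

For $z,w$ outside the spectrum $\sigma(d)$ put $R_z=(z-d)^{-1}$ and
\begin{gather*}
\phi(z,w)=\tau(R_zR_w^*)\,,\qquad \phi(z)=\phi(z,z)\,,\\
m_3(z)=\tau(R_z^2R_z^*)\,,\qquad m_4(z)=\tau\big((R_zR_z^*)^2\big)\,.
\end{gather*}
The compact set
$$\Sigma=\sigma(d)\cup\{z\notin\sigma(d):\ \phi(z)\ge1\}$$
contains the spectrum of $x$. We call it the spectral region (see \cite{bc} for its relation to the eigenvalues of $X$). Let $p$ be a non-constant entire function, the main examples being $p(z)=z$ and $p(z)=e^z$, and let
$$M=\max_{\Sigma}|p|\,,\qquad Z=\{z\in\Sigma:\ |p(z)|=M\}\,.$$
We assume that
\begin{enumerate}
\item[(A1)] $d$ is not a scalar,
\item[(A2)] $Z$ does not meet $\sigma(d)$,
\item[(A3)] $Z$ is finite.
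\end{enumerate}
Condition (A2) holds for every $p$ when $\sigma(d)$ lies in the interior of $\Sigma$. This is so, for instance, when $D$ is a direct sum of copies of one fixed matrix with any Jordan structure. Given (A2), condition (A3) always holds for $p(z)=e^z$, and it holds for $p(z)=z$ unless $Z$ is a whole circle. Both facts follow from the real analyticity of $\phi$.

We will see that at each $z_0\in Z$ the numbers $m_3(z_0)$ and $p'(z_0)$ are nonzero, and that
\begin{equation}\label{eq:contact}
\log\frac{M}{|p(z)|}\sim\gamma(z_0)\,|z-z_0|^{2q(z_0)}\qquad\text{as $z\to z_0$ along $\partial\Sigma$}\,,
\end{equation}
with $\gamma(z_0)>0$ and an integer $q(z_0)\geq1$. Put
$$\kappa(z_0)=\frac{m_4(z_0)}{|m_3(z_0)|^3}\left|\frac{p'(z_0)}{p(z_0)}\right|\,,\qquad \kappa=\max_{z_0\in Z}\kappa(z_0)\,.$$
Let $F_n$ be the limit, as $N\to\infty$, of the empirical spectral distribution function of
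$$W_n=\frac{1}{nM^{2n}}\;p(X)^n\,p(X)^{*n}\,.$$

\begin{theorem}\label{th:mom}
Assume \textup{(A1)--(A3)}. Let $Z_*$ be the set of points of $Z$ where $q(z_0)$ takes its largest value $q_*$, and let
$$\theta=\frac1{2q_*}\,,\qquad C(z_0)=\frac{\Gamma(1+\theta)}{\pi\,|m_3(z_0)|\,\kappa(z_0)\,(2\gamma(z_0))^{\theta}}\,.$$
Then for every integer $k\ge2$
\begin{equation}\label{eq:mom}
\lim_{n\to\infty}n^{1+\theta}\int s^k\,dF_n(s)=\frac{k^{k-1-\theta}}{k!}\sum_{z_0\in Z_*}C(z_0)\,\kappa(z_0)^k\,,
\end{equation}
and for every $s>0$
\begin{equation}\label{eq:tail}
\lim_{n\to\infty}n^{1+\theta}\big(1-F_n(s)\big)=\sum_{z_0\in Z_*}C(z_0)\,T_\theta\Big(\frac{s}{\kappa(z_0)}\Big)\,,
\end{equation}
where
$$T_\theta(s)=\frac{1}{\pi\,\Gamma(2+\theta)}\int_0^\pi\left(\log_+\frac{e^{u\cot u}\sin u}{su}\right)^{1+\theta}du\,.$$
\end{theorem}

The function $T_\theta$ is positive exactly on $(0,e)$. Moments of fixed order cannot exclude a smaller proportion of much larger singular values. The next theorem excludes them.

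\begin{theorem}\label{th:norm}
Assume \textup{(A1)--(A3)}. Then almost surely
$$\lim_{n\to\infty}\lim_{N\to\infty}\frac{\|p(X)^n\|^2}{n\,M^{2n}}=e\,\kappa\,.$$
For $p(z)=e^z$ the parameter $n$ may run over the real numbers.
\end{theorem}

This determines the largest transient amplification in a barely stable system of linear differential equations with a random coefficient matrix.

\begin{cor}\label{cor:exp}
Assume \textup{(A1)} and $\alpha:=\max_\Sigma\Re z>\max_{\sigma(d)}\Re z$. Let $\kappa$ be the largest value of $m_4/|m_3|^3$ at the rightmost points of $\Sigma$. Then almost surely
$$\lim_{N\to\infty}\ \sup_{t\ge0}\big\|e^{t(X-\alpha-\eps)}\big\|^2\sim\frac{\kappa}{2\eps}\qquad\text{as }\eps\downarrow0\,.$$
\end{cor}

For $D=0$ and $p(z)=z$ exact formulas are available \cite{oravecz,larsen,agt}:
\begin{equation}\label{eq:fc}
\tau\big((c^nc^{*n})^k\big)=\frac1{nk+1}\binom{(n+1)k}{k}\,,\qquad \|c^n\|^2=\frac{(n+1)^{n+1}}{n^n}\,.
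\end{equation}
More generally, the singular values of the powers of an $R$-diagonal element are given by free multiplicative convolution \cite{hl}, and the growth rate $en$ then follows from Kargin's theorem \cite{kargin}. These methods rely on rotation invariance, which we do not assume.

The simplest ensemble without this invariance is the elliptic one. Here the real Gaussian pairs $(X_{ij},X_{ji})$ are independent and centered, with variances $1/N$ and correlation $\rho\in(-1,1)$ for $i\ne j$. Alexeev and Tikhomirov \cite{at} expressed the singular value distribution of $X^2$ through Narayana polynomials of type B, and suggested passing to higher powers. By Schultz's theorem \cite{schultz}, $X$ converges strongly to an elliptic element $x_\rho$. For $\rho\neq0$ this element is a multiple of $d+c$, with a multiple of a semicircular element in the role of $d$. For $0<|\rho|<1$ our theorems give
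\begin{equation}\label{eq:ell}
\begin{gathered}
\|x_\rho^n\|^2\sim e\,n\,(1-|\rho|)^2(1+|\rho|)^{2n}\,,\qquad
\|e^{tx_\rho}\|^2\sim e\,t\,(1-\rho)^2(1+\rho)\,e^{2(1+\rho)t}\,,\\
n^{3/2}\big(1-F_n(s)\big)\to\frac{1+|\rho|}{2\sqrt{\pi|\rho|}}\;T_{1/2}\Big(\frac{s}{(1-|\rho|)^2}\Big)\qquad\text{for }p(z)=z\,.
\end{gathered}
\end{equation}

In the elliptic case there is also an exact statement in every degree. Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{n+1}(z)=zU_n(z)-\rho\,U_{n-1}(z)$.

\begin{theorem}\label{th:cheb}
Let $-1<\rho<1$ and $n\ge1$. For all $t\ge1$
\begin{equation}\label{eq:cheb}
\tau\Big(\big(1+(t^2-1)\,U_n(tx_\rho)U_n(tx_\rho)^*\big)^{-1}\Big)=\frac1{t^2}\,.
\end{equation}
For $0<t<1$ we have $\|U_n(tx_\rho)\|^2\le 1/(1-t^2)$, with equality for at least one such $t$.
\end{theorem}

For $\rho=0$, formula \eqref{eq:cheb} is the algebraic equation which defines the Fuss--Catalan distribution. Its right-hand side depends neither on $\rho$ nor on $n$.

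\section{Resolvent}\label{sec:res}

Up to the end of Section \ref{sec:norm} we assume (A1)--(A3), and we multiply $p$ by a constant so that $M=1$.

We use the standard Fock space model of $d+c$ (see \cite{shl}). Let $H=L^2(C^*(1,d),\tau)$ with $\langle g,g'\rangle=\tau(g'^*g)$, let $e_1,e_2$ be the standard basis of $\mathbb C^2$, and let
$$\cF=\bigoplus_{k\ge0}(H\otimes\mathbb C^2)^{\otimes k}\otimes H\,.$$
The algebra $C^*(1,d)$ acts on the first factor $H$ by left multiplication. The isometries $\ell_i\xi=1\otimes e_i\otimes\xi$ satisfy
\begin{equation}\label{eq:rel}
\ell_i^*\,g\,\ell_j=\delta_{ij}\,\tau(g)\,,\qquad g\in C^*(1,d)\,.
\end{equation}
In the state given by the vector $1\in H$, the operator $c=\ell_1+\ell_2^*$ is circular and $*$-free from $d$. This vector is cyclic for $C^*(1,d,c)$, so we have the GNS representation of $\tau$, and it preserves norms.

Put $A_z=\ell_1^*R_z^*$ and $B_z=\ell_2^*R_z$. By \eqref{eq:rel},
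\begin{equation}\label{eq:AB}
B_zB_w^*=A_wA_z^*=\phi(z,w)\,.
\end{equation}

\begin{lemma}\label{lem:res}
For $z\notin\Sigma$ the resolvent $\cR_z=(z-x)^{-1}$ exists, and
$$\cR_z=(1-A_z^*)^{-1}R_z(1-B_z)^{-1}=\sum_{l\ge0}R_z(cR_z)^l\,.$$
The series converges in norm.
\end{lemma}

\begin{proof}
Since $\ell_2^*R_z\ell_1=0$, we have
$$z-x=(1-B_z)(z-d)(1-A_z^*)\,,\qquad R_z(cR_z)^l=\sum_{j+k=l}A_z^{*j}R_zB_z^k\,.$$
By \eqref{eq:AB}, $\|A_z\|^2=\|B_z\|^2=\phi(z)<1$.
\end{proof}

We will also use the following consequence of the faithfulness of $\tau$. If $\phi(z),\phi(w)\le1$ and $z\neq w$, then
\begin{equation}\label{eq:sep}
\Re\big(1-\phi(z,w)\big)\ge\tfrac12\|R_z-R_w\|_H^2>0\,.
\end{equation}

\begin{lemma}\label{lem:geom}
Let $z_0\in Z$. Then $\phi(z_0)=1$ and $p'(z_0)\ne0$, and the number $m=m_3(z_0)\,p(z_0)/p'(z_0)$ is real and positive.
\end{lemma}

\begin{proof}
By the maximum principle $z_0$ is not interior to $\Sigma$, so (A2) gives $\phi(z_0)=1$. Let $j$ be the order of the zero of $p-p(z_0)$ at $z_0$. The directions in which $|p|$ increases to leading order form $j$ equally spaced arcs of total length $\pi$. The function $\phi$ cannot increase in any of these directions, because $|p|\le 1$ on $\Sigma$.

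We have $\Delta\phi=4\tau(R_z^2R_z^{*2})>0$. If the gradient of $\phi$ vanished at $z_0$, its Hessian would be positive on a set of directions of length greater than $\pi$, which is impossible. Hence $\phi$ increases in an open half-circle of directions. This forces $j=1$, and the two half-circles are opposite. Since $\partial_z\phi=-m_3$, this means that $m>0$.
\end{proof}

Near each $z_0\in Z$ we use the conformal coordinate $\lambda=\log(p(z)/p(z_0))$, with $y=\Im\lambda$. We write $z'=p(z_0)/p'(z_0)$ for the value of $dz/d\lambda$ at $0$. We omit the argument $z_0$ in $m_3$, $m_4$, $\gamma$ and $q$ when the point is clear. In this notation
\begin{equation}\label{eq:local}
\phi\big(z(\lambda),z(\lambda')\big)=1-m(\lambda+\overline{\lambda'})+O(|\lambda|^2+|\lambda'|^2)\,,\qquad \kappa(z_0)=\frac{m_4|z'|^2}{m^3}\,.
\end{equation}
By the implicit function theorem, $\Sigma$ is given near $z_0$ by $\Re\lambda\le-h(y)$, where $h$ is real analytic and $h(0)=0$. By (A3), $h(y)>0$ for small $y\ne0$. So $h(y)\sim\gamma|z'y|^{2q}$ for some $\gamma>0$ and some integer $q\geq1$, which is \eqref{eq:contact}.

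We now choose the contours of integration. Fix a small $r>0$ and take the boundary of a thin smooth neighborhood of $\Sigma$. It consists of one arc near each $z_0\in Z$, running from $y=-r$ to $y=r$, and of a compact remainder in $\{|p|<1\}\setminus\Sigma$. We replace each of these arcs by one of the curves
$$\lambda=\eps+\ii y\qquad\text{or}\qquad\lambda=\frac1n-h(y)+\ii y\,,\qquad|y|\le r\,,$$
joined to the old endpoints by horizontal segments. Denote the first contour by $\Gamma_{r,\eps}$ and the second by $\Gamma'_{r,n}$. For small $\eps>0$ and large $n$ both surround $\Sigma$, so $f(x)=\frac1{2\pi\ii}\oint f(z)\cR_z\,dz$ for every entire $f$. They have the following properties.
\begin{itemize}
\item On $\Gamma_{r,\eps}$ we have $|p|\le e^\eps$. Apart from the vertical segments, this contour stays at a positive distance from $\Sigma$ as $\eps\to0$.
\item On $\Gamma'_{r,n}$ we have $(1-\phi)^{-1}=O(n)$. Apart from the new curved arcs, $|p|$ is bounded on this contour by a constant less than $1$.
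\end{itemize}

\section{Moments}\label{sec:mom}

The proof of Theorem \ref{th:mom} is based on two-colored chord diagrams, as in \cite{at}. We collect parallel chords into bundles and show that quadrangulations dominate. Haagerup, Kemp and Speicher \cite{hks} used a reduction of this kind for resolvents of $R$-diagonal elements.

Number the vertices of a convex $2k$-gon consecutively. Call a simple graph $\cG$ on these vertices \emph{admissible} if its edges do not cross and each edge $(i,j)$ joins an odd vertex $i$ to an even vertex $j$. Given $z_1,\dots,z_{2k}\notin\sigma(d)$, we define its weight $\omega_\cG$ as follows. Divide a circle into $2k$ arcs, and represent the edges of $\cG$ by disjoint chords between the corresponding arcs. The chords cut the arcs into pieces and the disc into regions. Label each piece of the $j$th arc by $R_{z_j}$ if $j$ is odd, and by $R_{z_j}^*$ if $j$ is even. For each region take the trace of the product of its labels in cyclic order. Then $\omega_\cG$ is the product of these traces.

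\begin{lemma}\label{lem:graph}
For $z_1,\dots,z_{2k}\notin\Sigma$,
$$\tau\big(\cR_{z_1}\cR_{z_2}^*\cdots\cR_{z_{2k-1}}\cR_{z_{2k}}^*\big)=\sum_{\cG\ \mathrm{admissible}}\omega_\cG\prod_{(i,j)\in\cG}\frac1{1-\phi(z_i,z_j)}\,.$$
\end{lemma}

\begin{proof}
Expand each resolvent by Lemma \ref{lem:res}, and write the $j$th expansion along the $j$th arc. We apply the free Wick formula \cite[Theorem 14.4]{ns}. It expresses the trace of a word in $c$, $c^*$ and elements of $C^*(1,d)$ as a sum over planar chord diagrams in which every chord joins a letter $c$ to a letter $c^*$. Each diagram contributes the product of the traces over its regions.

No chord joins an arc to itself. Hence the chords between two given arcs $i$ and $j$ form one parallel bundle, and the region between two neighboring chords of the bundle contributes $\phi(z_i,z_j)$. Keeping one chord from each bundle we get an admissible graph. The sizes of the bundles are arbitrary, and summing over them gives geometric series. These converge absolutely, because $|\phi(z,w)|^2\le\phi(z)\phi(w)<1$.
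\end{proof}

\begin{example}
For $k=1$ there are two admissible graphs, with weights $\phi$ and $\phi^2$, where $\phi=\phi(z_1,z_2)$. So $\tau(\cR_{z_1}\cR_{z_2}^*)=\phi+\phi^2/(1-\phi)=\phi/(1-\phi)$.
\end{example}

Fix $k\ge2$ and a small $r$. Let $I_\cG$ be the integral over $(\Gamma'_{r,n})^{2k}$ of the term of $\cG$ in Lemma \ref{lem:graph}. The integral is taken against $p(z_j)^n\,dz_j/(2\pi\ii)$ for odd $j$, and against the complex conjugate of this expression for even $j$. Then
$$n^k\int s^k\,dF_n(s)=\sum_\cG I_\cG\,.$$
The weights are bounded and every edge factor is $O(n)$. So, up to an exponentially small error, we may restrict all variables to the curved arcs. On these arcs $|p|^n\le e$.

By \eqref{eq:sep}, the factor of an edge whose ends lie on different arcs is bounded. Let $z,w$ lie on the same arc and have parameters $y,y'$. We expand $\phi$ around the point where both arguments have the coordinate $-h(y')+\ii y'$. There $\phi=1$, and we get
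\begin{equation}\label{eq:edge}
1-\phi(z,w)=m\Big(\frac2n+\ii(y-y')\Big)\Big(1+O\Big(|y|+|y'|+\frac1n\Big)\Big)\,.
\end{equation}
In particular, if $r$ is small, the integral of $|1-\phi(z,w)|^{-1}$ over one of the variables is $O(\log n)$.

A \emph{quadrangulation} is an admissible graph formed by the $2k$ sides of the polygon and $k-2$ diagonals which cut it into $k-1$ quadrilaterals.

\begin{lemma}\label{lem:neg}
If $\cG$ is not a quadrangulation, then $I_\cG=O(n^{k-2}\log^{2k}n)$. For a quadrangulation, the same bound holds for the part of the integral in which the variables do not all lie on one arc.
\end{lemma}

\begin{proof}
Choose a spanning forest of $\cG$. The number of the remaining edges equals the number $b$ of bounded faces. We bound each of these edges by $O(n)$ and integrate over the forest, starting from its leaves. This gives $O(n^b\log^{2k}n)$.

Each bounded face has at least four sides, and a triangulation of the polygon has $2k-2$ triangles. Hence $b\le k-1$, with equality only for quadrangulations. If the variables of a quadrangulation occupy several arcs, then some edge has a bounded factor. We delete this edge and apply the same estimate.
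\end{proof}

Now let $\cG$ be a quadrangulation, and let all variables lie on the arc near $z_0$. We substitute
$$y_1=n^{-1/(2q)}t\,,\qquad y_j=y_1+s_j/n\,,\qquad s_1=0\,.$$
The diagram of $\cG$ has $k-1$ regions with four labels and $2k$ regions with two labels. Therefore, for fixed $t$ and $s_j$, we have $\omega_\cG\to m_4^{k-1}$. The product of the factors $p(z_j)^n$ and their conjugates tends to
$$\exp\Big(2k+\ii\sum_j(-1)^{j+1}s_j-2k\gamma|z't|^{2q}\Big)\,.$$
By \eqref{eq:edge}, $n(1-\phi(z_i,z_j))\to m(2+\ii(s_i-s_j))$ for each of the $3k-2$ edges.

After division by $n^{3k-2}$, the integrand is dominated by a constant multiple of
$$e^{-\gamma|z't|^{2q}/2}\prod_{j=1}^{2k}\frac1{1+|s_j-s_{j+1}|}\,,\qquad s_{2k+1}=s_1\,.$$
The integral of this product over $s_2,\dots,s_{2k}$ is the value at $0$ of the $2k$-fold convolution of $(1+|s|)^{-1}$. It is finite by Young's inequality, since this function lies in $L^{2k/(2k-1)}$. Put
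$$V_k=\sum_{\text{quadrangulations }\cG}\ \int\frac{\exp\big(2k+\ii\sum_j(-1)^{j+1}s_j\big)}{\prod_{(i,j)\in\cG}\big(2+\ii(s_i-s_j)\big)}\;\frac{ds_2\cdots ds_{2k}}{(2\pi)^{2k-1}}\,.$$
By dominated convergence and \eqref{eq:local}, the total contribution of the point $z_0$ is $V_k+o(1)$ times
\begin{equation}\label{eq:contr}
n^{k-1-1/(2q)}\,\frac{m_4^{k-1}|z'|^{2k}}{2\pi\,m^{3k-2}}\int_{\mathbb R}e^{-2k\gamma|z't|^{2q}}dt=\frac{(n\kappa(z_0))^{k-1}\,\Gamma(1+\frac1{2q})}{\pi|m_3|\,(2nk\gamma)^{1/(2q)}}\,.
\end{equation}
The errors in Lemma \ref{lem:neg} are of smaller order.

The number $V_k$ depends neither on $d$ nor on $p$. To find it, we repeat the computation for $d=0$ and $p(z)=z$ on the circle $z=e^{1/n+\ii y}$. Lemma \ref{lem:graph} does not use (A1)--(A3), and now $\phi(z,w)=e^{-2/n-\ii(y-y')}$. So Lemma \ref{lem:neg} and the domination in the variables $s_j$ remain valid, with the differences $y-y'$ taken modulo $2\pi$. The integrand of a quadrangulation depends only on these differences, and the integration over $y_1$ gives $2\pi$. We obtain $\tau((c^nc^{*n})^k)=(V_k+o(1))\,n^{k-1}$. Comparison with \eqref{eq:fc} gives
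$$V_k=\frac{k^{k-1}}{k!}\,.$$
Summing \eqref{eq:contr} over $Z$, we get \eqref{eq:mom}.

It remains to identify the limit. Put $S(u)=e^{u\cot u}\sin u/u$. On the curve $w=ue^{\ii u}/\sin u$, $|u|<\pi$, we have $e^w/w=S(u)$. Deforming a small circle to this curve gives the classical formula
$$\frac{k^k}{k!}=\frac1{2\pi\ii}\oint\Big(\frac{e^w}{w}\Big)^k\frac{dw}{w}=\frac1\pi\int_0^\pi S(u)^k\,du\,.$$
(The function $S$ also parametrizes the Dykema--Haagerup distribution \cite{dh}.) Since
$$\int_0^S ks^{k-1}\log^{1+\theta}(S/s)\,ds=\Gamma(2+\theta)\,k^{-1-\theta}S^k\,,$$
the measure $-dT_\theta$ on $(0,e]$ has the moments $k^{k-1-\theta}/k!$.

By \eqref{eq:mom}, all moments of the finite measures $n^{1+\theta}s^2\,dF_n(s)$ converge. The limits are the moments of the measure $-s^2\sum_{Z_*} C(z_0)\,dT_\theta(s/\kappa(z_0))$, which has compact support and no atoms. So the measures converge weakly. Integrating the function $v\mapsto v^{-2}$ over $v>s$, we obtain \eqref{eq:tail}. This completes the proof of Theorem \ref{th:mom}.

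\section{Operator Norm}\label{sec:norm}

By strong convergence, $\|p(X)^n\|\to\|p(x)^n\|$ almost surely. The upper bound in Theorem \ref{th:norm} is the case $f=p^n$, $\eps=1/(2n)$ of the following inequality of von Neumann type.

\begin{prop}\label{prop:up}
As $\eps\downarrow0$, uniformly over all entire functions $f$,
$$\|f(x)\|\le(1+o(1))\sqrt{\frac{\kappa}{2\eps}}\ \sup\{|f(z)|:\ |p(z)|\le e^\eps\}\,.$$
\end{prop}

Estimating Cauchy's integral by the norm of the resolvent would lose a power of $\eps$. We estimate the matrix elements of the resolvent by harmonic functions instead. Fix unit vectors $\xi,\eta\in\cF$. For $z\notin\Sigma$ put $u=(1-B_z)^{-1}\xi$, $v=(1-A_z)^{-1}\eta$ and
$$E(z)=\|u\|^2-\|B_zu\|^2\,,\qquad E'(z)=\|v\|^2-\|A_zv\|^2\,.$$
Using $B_zu=u-\xi$ and $B_zB_z^*=\phi(z)$, we find
\begin{equation}\label{eq:E}
E(z)=2\Re\langle u,\xi\rangle-1=(1-\phi(z))\,\|(1-B_z^*)^{-1}\xi\|^2\,.
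\end{equation}
So $E$ is positive and harmonic outside $\Sigma$. It plays the role of the operator Poisson kernel in the classical proof of von Neumann's inequality. The same statements hold for $E'$, with $A_z$ and $\eta$ in place of $B_z$ and $\xi$.

\begin{lemma}\label{lem:point}
For $z\notin\Sigma$,
$$|\langle\cR_z\xi,\eta\rangle|\le\Lambda(z)\sqrt{E(z)E'(z)}\,,\qquad\text{where}\quad\Lambda(z)^2=\frac{m_4(z)}{\phi(z)(1-\phi(z))}+\|R_z\|^2\,.$$
\end{lemma}

\begin{proof}
We omit $z$ from the notation. Let $Q$ be the projection onto $H\otimes e_2\otimes\cF$. It commutes with $R$. The operator $\Pi=B^*B/\phi$ is a projection, $\Pi\le Q$, and $\|R\Pi\|^2=\|RR^*\ell_2\|^2/\phi=m_4/\phi$. We have
$$E=\|(1-Q)u\|^2+(1-\phi)\|\Pi u\|^2+\|(Q-\Pi)u\|^2\,,$$
$$\|RQu\|\le\sqrt{m_4/\phi}\;\|\Pi u\|+\|R\|\,\|(Q-\Pi)u\|\,.$$
By the Cauchy--Schwarz inequality,
$$\|(1-Q)u\|^2+\Lambda^{-2}\|RQu\|^2\le E\,.$$
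The same argument with the projection $A^*A/\phi\le1-Q$ gives
$$\|Qv\|^2+\Lambda^{-2}\|R^*(1-Q)v\|^2\le E'\,.$$
By Lemma \ref{lem:res},
$$\langle\cR\xi,\eta\rangle=\langle Ru,v\rangle=\langle RQu,Qv\rangle+\langle(1-Q)u,R^*(1-Q)v\rangle\,.$$
One more application of the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:up}]
We may assume that the supremum equals $1$. Take a small $\delta>0$, put $r=\delta^2$, and let $\eps\le\delta^2$. We integrate over $\Gamma_{r,\eps}$. The part of the contour outside the vertical segments contributes at most a constant $C_\delta$. All $O$-terms below are uniform in $\eps$, $f$, $\xi$ and $\eta$.

Consider the vertical segment near $z_0$, and regard $\phi$, $\Lambda$ and $E$ as functions of $\lambda$. We have $\phi(\ii y)\le1$, and the derivative of $\phi$ in the real direction is $-2m+O(|\lambda|)$. Hence
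\begin{equation}\label{eq:Lambda}
\Lambda(\eps+\ii y)^2\le(1+O(\delta))\,\frac{m_4}{2m\eps}\,,\qquad|y|\le r\,.
\end{equation}

The function $E$ is positive and harmonic on the closed half-disc $\Re\lambda\ge\eps$, $|\lambda-\eps|\le r_0$, where $r_0>0$ is a small fixed number. The harmonic measure of this half-disc at the point $\eps+\delta$ has on the diameter the density
$$\frac1\pi\Big(\frac{\delta}{\delta^2+y^2}-\frac{r_0^2\delta}{r_0^4+\delta^2y^2}\Big)\,,$$
which equals $(1+O(\delta))/(\pi\delta)$ for $|y|\le r$. Therefore
$$\int_{-r}^rE(\eps+\ii y)\,dy\le(1+O(\delta))\,\pi\delta\,E(\eps+\delta)\,.$$
Let $\hat z_0$ be the point with the coordinate $\eps+\delta$, and let
$$Y_{z_0}=\big(1-\sqrt{\phi(\hat z_0)}\,\big)(1-B_{\hat z_0})^{-1}\,.$$
This operator is a contraction. Since $1-\sqrt{\phi(\hat z_0)}=m\delta(1+O(\delta))$, formula \eqref{eq:E} gives
\begin{equation}\label{eq:intE}
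\int_{-r}^rE(\eps+\ii y)\,dy\le(1+O(\delta))\,\frac{2\pi}m\,\|Y_{z_0}^*\xi\|^2\,.
\end{equation}

Next we show that different points of $Z$ are almost orthogonal. For any contraction $B$ and any vector $\psi$ we have $\|(1-B^*)\psi\|^2\le2\Re\langle(1-B)\psi,\psi\rangle$. Since $(1-B_{\hat z_0})Y_{z_0}=O(\delta)$, this gives $B_{\hat z_0}^*Y_{z_0}=Y_{z_0}+O(\sqrt\delta)$. For two distinct points $z_0,z_1\in Z$, formula \eqref{eq:AB} now yields
$$Y_{z_0}^*Y_{z_1}=\phi(\hat z_0,\hat z_1)\,Y_{z_0}^*Y_{z_1}+O(\sqrt\delta)\,.$$
By \eqref{eq:sep}, $Y_{z_0}^*Y_{z_1}=O(\sqrt\delta)$. The norm of $\sum Y_{z_0}Y_{z_0}^*$ equals the norm of the finite block matrix $(Y_{z_0}^*Y_{z_1})$, so
\begin{equation}\label{eq:orth}
\sum_{z_0\in Z}\|Y_{z_0}^*\xi\|^2\le1+O(\sqrt\delta)\,.
\end{equation}

The estimates \eqref{eq:intE} and \eqref{eq:orth} hold also for $E'$ and $\eta$, with the operators $Y'_{z_0}$ built from $A_{\hat z_0}$. Combining them with Lemma \ref{lem:point}, \eqref{eq:Lambda} and \eqref{eq:local}, we get
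\begin{align*}
|\langle f(x)\xi,\eta\rangle|&\le C_\delta+(1+O(\delta))\sum_{z_0\in Z}\frac{|z'|}{m}\sqrt{\frac{m_4}{2m\eps}}\;\|Y_{z_0}^*\xi\|\,\|Y_{z_0}'^*\eta\|\\
&\le C_\delta+\big(1+O(\sqrt\delta)\big)\sqrt{\frac\kappa{2\eps}}\,.
\end{align*}
We let $\eps\to0$ and then $\delta\to0$.
\end{proof}

We turn to the lower bound. Theorem \ref{th:mom} sees only the points of $Z_*$, so we give an argument which works at every point of $Z$. It finds a copy of the circular operator inside $x$.

Let $\cF_0$ be the Hilbert space whose orthonormal basis consists of the words in the letters $1,2$ which end with $1$. Let the operator $a$ put the letter $1$ in front of a word. Let $b$ delete an initial letter $2$ and annihilate the words which begin with $1$. After erasing the final letter we recognize in $c_0=a+b$ the Fock model of a circular element, so \eqref{eq:fc} applies to it. Since $ba=0$,
\begin{equation}\label{eq:cl}
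c_0^l=\sum_{j+k=l}a^jb^k\,.
\end{equation}
Let $P_i$ be the projection onto the words which begin with $i$.

Fix $z_0\in Z$ and put $R=R_{z_0}$. Consider the following unit vectors of $H$:
$$g_1=R\,,\qquad g_2=R^*\,,\qquad\tilde g_1=\frac{R^*R}{\sqrt{m_4}}\,,\qquad\tilde g_2=\frac{RR^*}{\sqrt{m_4}}\,.$$
Define an isometry $J:\cF_0\to\cF$ by
$$J(i_1\dots i_l)=u_1\otimes e_{i_1}\otimes\dots\otimes u_l\otimes e_{i_l}\otimes1\,,$$
where $u_j=g_{i_j}$ if $j=1$ or $i_j=i_{j-1}$, and $u_j=\tilde g_{i_j}$ otherwise. Put
$$\mu(z)=\phi(z,z_0)\,,\qquad\nu(z)=\frac{\tau(RR^*R_zR^*)}{\sqrt{m_4}}\,.$$

\begin{lemma}\label{lem:comp}
For $z\notin\Sigma$ we have $|\mu(z)|<1$ and
$$P_1J^*\cR_zJP_2=\nu(z)\sum_{l\ge0}\mu(z)^l\,P_1c_0^lP_2\,.$$
\end{lemma}

\begin{proof}
The first claim follows from $|\mu(z)|^2\le\phi(z)$. Let the word $w$ begin with $2$ and the word $w'$ begin with $1$. By Lemma \ref{lem:res},
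$$\langle\cR_zJw,Jw'\rangle=\sum_{j,k}\langle R_zB_z^kJw,A_z^jJw'\rangle\,.$$
The term $(j,k)$ vanishes unless $w=2^kw''$ and $w'=1^jw''$ for some word $w''$, that is, unless $a^jb^kw=w'$. In this case the deleted letters produce the factor $\mu(z)^{j+k}$.

The word $w''$ is not empty, and the two remaining tensors differ only in their first factor. If $w''$ begins with $1$, then $k\ge1$ and this factor contributes $\langle R_z\tilde g_1,g_1\rangle$. If $w''$ begins with $2$, then $j\ge1$ and it contributes $\langle R_zg_2,\tilde g_2\rangle$. Both numbers are equal to $\nu(z)$. It remains to use \eqref{eq:cl}.
\end{proof}

Lemma \ref{lem:comp} gives $\|p(x)^n\|\ge\|\Phi\|$, where
$$\Phi=\sum_{l\ge0}f_l\,P_1c_0^lP_2\,,\qquad f_l=\frac1{2\pi\ii}\oint p(z)^n\,\nu(z)\,\mu(z)^l\,dz\,.$$
The next lemma extracts a single power of $c_0$ from this sum.

\begin{lemma}\label{lem:ext}
Let $K\geq2L\geq2$ be integers, and let $\bar f=\frac1L\sum_{0\le j,k<L}f_{K-j-k}$. Then
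$$\|\Phi\|\ge|\bar f|\,\|c_0^K\|-\big(2+2\sqrt{eL}\big)\,L\max_{K-2L\le l\le K}|f_l|\,.$$
\end{lemma}

\begin{proof}
Let the unitary $\Theta_t$ multiply a word with $n_1$ letters $1$ and $n_2$ letters $2$ by $e^{\ii t(n_1-n_2)}$. Conjugation by $\Theta_t$ multiplies both $a$ and $b$ by $e^{\ii t}$, and fixes $P_1$ and $P_2$. With $\chi(w)=L^{-1/2}\sum_{j<L}w^j$ we have
$$\int_0^{2\pi}e^{-\ii Kt}\chi(e^{\ii t}a)\,\Theta_t\Phi\Theta_t^*\,\chi(e^{\ii t}b)\,\frac{dt}{2\pi}=\frac1L\sum_{j,k<L}f_{K-j-k}\;a^jP_1c_0^{K-j-k}P_2b^k\,.$$
For a unit vector $\xi$, the means of $\|\chi(e^{\ii t}b)\xi\|^2$ and $\|\chi(e^{\ii t}a)^*\xi\|^2$ over $t$ are at most $1$, by Parseval's identity. So the left-hand side has norm at most $\|\Phi\|$.

On the right-hand side we use two consequences of \eqref{eq:cl}:
\begin{align*}
c_0^l-P_1c_0^lP_2&=P_2b^l+a^lP_1\,,\\
c_0^K-a^jc_0^{K-j-k}b^k&=c_0^{j-1}b^{K-j+1}+a^{K-k+1}c_0^{k-1}\,,
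\end{align*}
where terms with a negative power of $c_0$ are omitted. By \eqref{eq:fc}, $\|c_0^l\|^2\le e(l+1)$. Hence each operator $a^jP_1c_0^{K-j-k}P_2b^k$ lies within $2+2\sqrt{eL}$ of $c_0^K$.
\end{proof}

The integrand of $f_l$ is holomorphic outside $\sigma(d)$, so we may integrate over $\Gamma_{r,0}$ with a small fixed $r$. On this contour $|p|\le1$ and $\phi\le1$. The resolvent identity gives
$$\phi(z)-|\mu(z)|^2=\operatorname{dist}_H(R_z,\mathbb CR)^2=|z-z_0|^2\operatorname{dist}_H(R_zR,\mathbb CR)^2\,.$$
The last distance is continuous in $z$, and it is positive by (A1). So $|\mu(z)|\le1-\beta|z-z_0|^2$ on the contour, with some $\beta>0$. Consequently $f_l=O(l^{-1/2})$, uniformly in $n$.

Take $L=\lfloor n^{3/5}\rfloor$ and $K=\lfloor n/m\rfloor+L-1$. The error term in Lemma \ref{lem:ext} is then $O(L^{3/2}n^{-1/2})=o(\sqrt n)$. Further,
$$\bar f=\frac1{2\pi\ii}\oint p^n\,\nu\,\mu^{\lfloor n/m\rfloor-L+1}\,\frac1L\Big(\sum_{j<L}\mu^j\Big)^2dz\,.$$
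Up to an exponentially small error, only the vertical segment through $z_0$ contributes. On it $p^n=p(z_0)^ne^{\ii ny}$ and $\mu=\exp(-\ii my+O(y^2))$, and $\nu(z_0)=\sqrt{m_4}$. Substitute $y=s/L$. Since $|\mu|\le1$ and $|1-\mu|\ge m|y|/2$, the integrand is $O(\min(1,s^{-2}))$. Since $n/L^2\to0$, we have $e^{\ii ny}\mu^{\lfloor n/m\rfloor}\to1$ for fixed $s$. Therefore
$$|\bar f|\to\frac{\sqrt{m_4}\,|z'|}{2\pi}\int_{\mathbb R}\Big(\frac{\sin(ms/2)}{ms/2}\Big)^2ds=\frac{\sqrt{m_4}\,|z'|}{m}\,.$$
By \eqref{eq:fc}, $\|c_0^K\|^2\sim en/m$. We conclude that
$$\liminf_{n\to\infty}\frac{\|p(x)^n\|^2}{n}\ge e\,\frac{m_4|z'|^2}{m^3}=e\,\kappa(z_0)\,.$$
This holds for every $z_0\in Z$. For the exponential function neither bound uses that $n$ is an integer. The proof of Theorem \ref{th:norm} is complete.

\begin{remark}
Taking $f=p^n$ with $n=\lfloor1/(2\eps)\rfloor$, we see that the constant in Proposition \ref{prop:up} is asymptotically the best possible.
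\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Conditions (A1)--(A3) hold for $p(z)=e^z$, so $\|e^{t(x-\alpha)}\|^2\sim e\kappa t$. Since $\max_t e\kappa te^{-2\eps t}=\kappa/(2\eps)$, the statement holds with $x$ in place of $X$. For fixed $\eps$ choose $t_0$ with $\|e^{t_0(x-\alpha-\eps)}\|<1$. The same inequality holds for $X$ when $N$ is large. By the semigroup property both suprema are then attained on $[0,t_0]$, and on this interval the norms converge uniformly.
\end{proof}

\section{Elliptic Matrices}

We first derive \eqref{eq:ell}. Let $0<\rho<1$. Then $x_\rho=d+\sqrt{1-\rho}\,c$, where $d$ is semicircular with variance $\rho$. By scaling, our theorems apply to $d+\sqrt v\,c$. One has to replace the condition $\phi\ge1$ by $v\phi\ge1$, the ratio $m_4/|m_3|^3$ by $m_4/(v^2|m_3|^3)$, and the explicit factor $|m_3|$ in $C(z_0)$ by $v^2|m_3|$.

Write $z=\zeta+\rho/\zeta$ with $|\zeta|>\sqrt\rho$. Then $\tau(R_z)=1/\zeta$, and the resolvent identity gives
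$$\phi(z_1,z_2)=\frac1{\zeta_1\bar\zeta_2-\rho}\,.$$
So $\Sigma$ is the ellipse bounded by $|\zeta|=1$, and $\sigma(d)$ is its focal segment. Since $d$ is self-adjoint, $m_3=-\partial_z\phi$ and $m_4=\partial_z\partial_{\bar z}\phi$. On the boundary we get
$$|m_3|=\frac1{(1-\rho)^2\,|1-\rho\zeta^{-2}|}\,,\qquad m_4=\frac{1+\rho}{(1-\rho)^3\,|1-\rho\zeta^{-2}|^2}\,,$$
and therefore
$$\kappa(z_0)=(1-\rho^2)\,|1-\rho\zeta^{-2}|\,\left|\frac{p'(z_0)}{p(z_0)}\right|\,.$$
The last formula holds for negative $\rho$ as well, because $x_{-\rho}$ is distributed as $\ii x_\rho$. For $p(z)=e^z$ the set $Z$ consists of the point with $\zeta=1$. For $p(z)=z$ and $\rho>0$ it consists of the two points with $\zeta=\pm1$, where $q=1$ and $\gamma=2\rho/(1-\rho^2)^2$. This gives \eqref{eq:ell}.

\begin{proof}[Proof of Theorem \ref{th:cheb}]
For $j\in\mathbb Z/2n$ put $x_j=x_\rho$ if $0\le j<n$, and $x_j=x_\rho^*$ otherwise. We call these positions black and white respectively. Let $e_{ij}$ be the $2n\times2n$ matrix units, and put
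$$\mathbf X=\sum_je_{j,j+1}\otimes x_j\,,\qquad \mathcal S_\rho(\mathbf M)=\sum_{i,j}\tau(x_ix_j)\,\mathbf M_{i+1,j}\,e_{i,j+1}\,.$$
Here $\tau(x_ix_j)$ equals $\rho$ for equal colors and $1$ for different colors. Let $\mathbf B$ be a matrix of power series in $s$ without constant term, and let $\mathbf M=(\mathrm{id}\otimes\tau)(1+\mathbf B-s\mathbf X)^{-1}$. Removing the first chord of a diagram, as in \cite{at}, we get
\begin{equation}\label{eq:dyson}
(1+\mathbf B)\mathbf M=1+s^2\mathcal S_\rho(\mathbf M)\mathbf M\,.
\end{equation}
This equation determines the coefficients of $\mathbf M$ recursively.

Let $\mathbf M^0$ be the solution for $\rho=0$ and $\mathbf B=0$. Its diagonal entries are all equal to the Fuss--Catalan series $F=\sum_k\tau((c^nc^{*n})^k)s^{2nk}$, which satisfies $F=1+s^{2n}F^{n+1}$. The entry $\mathbf M^0_{i+1,j}$ is a sum of traces of the words read along the cycle from the vertex $i+1$ to the vertex $j$. If $i$ and $j$ have the same color, such a word contains equally many letters $c$ and $c^*$ only when $j=i+1$. Otherwise its trace vanishes. Hence
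$$\mathcal S_\rho(\mathbf M^0)=\mathcal S_0(\mathbf M^0)+\rho F\,\mathbf P\,,\qquad\mathbf P=\sum e_{i,i+2}\,,$$
where the sum runs over all $i$ such that $i$ and $i+1$ have the same color. It follows that $\mathbf M^0$ also solves \eqref{eq:dyson} with the parameter $\rho$ and $\mathbf B=\rho Fs^2\mathbf P$.

For this $\mathbf B$, the $(0,0)$ entry of $(1+\mathbf B-s\mathbf X)^{-1}$ is a sum over closed paths on the cycle. A step of length one has weight $sx_j$, and a step of length two has weight $-\rho Fs^2$. No step jumps over the vertex $0$ or $n$. By the recurrence for $U_n$, the paths over the black half of the cycle have total weight $s^nF^{n/2}U_n(tx_\rho)$, where $t=F^{-1/2}$. For small real $s$, the white half gives the adjoint operator. Since $s^{2n}F^n=1-t^2$, the equality $\mathbf M_{00}=F$ is \eqref{eq:cheb} for $t$ slightly less than $1$. Both sides are real analytic in a neighborhood of $[1,\infty)$, so \eqref{eq:cheb} holds for all $t\ge1$.

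For the inequality we write $x_\rho=a+b$ on a full Fock space. Here $a$ and $b^*$ are the creation operators of two unit vectors with scalar product $\rho$, so they are isometries and $ba=\rho$. Let $0<t<1$, and put $\xi_j=U_j(tx_\rho)\xi$ and $\eta_j=tb\xi_j-\rho\xi_{j-1}$. Then
$$\xi_{j+1}=ta\xi_j+\eta_j\,,\qquad\eta_{j+1}=b\big(t\eta_j-(1-t^2)a\xi_j\big)\,.$$
Using $\|b\|\le1$ and expanding the squares, we see that the cross terms cancel and
$$(1-t^2)\|\xi_{j+1}\|^2+\|\eta_{j+1}\|^2\le(1-t^2)\|\xi_j\|^2+\|\eta_j\|^2\,.$$
For $j=0$ the right-hand side is at most $\|\xi\|^2$. Hence $(1-t^2)\|U_n(tx_\rho)\|^2\le1$.

Suppose that this inequality is strict for all $t\in(0,1)$. It is strict for $t=0$ as well, because $|U_n(0)|\le|\rho|<1$. Then the left-hand side of \eqref{eq:cheb} is real analytic on $[0,\infty)$. This is impossible, since it equals $t^{-2}$ for $t\geq1$.
\end{proof}

\section{Conclusions}

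Several facts about powers of matrices without rotation invariance were known before. Haagerup and Schultz \cite{hs} proved that $(x^{*n}x^n)^{1/(2n)}$ converges for every $x$ in a II$_1$ factor, which describes the singular values on the exponential scale. The first moment $\tau(f(x)f(x)^*)$ was computed for elliptic matrices by Mehlig and Chalker \cite{mc}, and rigorously for elliptic-type matrices by Erd\H{o}s, Kr\"uger and Renfrew \cite{ekr}. It describes the evolution of a typical vector. The full distribution was found in \cite{at} for the square of an elliptic matrix. The sharp norm estimates that we know of \cite{larsen,ks,kargin,hks} concern $R$-diagonal elements. Bounds for polynomials in a Ginibre matrix are given in \cite{cgt}.

Theorems \ref{th:mom} and \ref{th:norm} describe the most amplified vectors for every matrix $D$ that satisfies (A1)--(A3). The matrix $D$ enters only through the traces $m_3$ and $m_4$ at the extreme points, and through the shape of the boundary there. The constant $e$ and the laws $T_\theta$ are the same for all such $D$.

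We have not treated the case in which $|p|$ attains its maximum on $\sigma(d)$ or on a whole curve. Nor have we let $n$ grow with $N$, a regime which is studied for Ginibre matrices in \cite{sd}.

\begin{thebibliography}{99}

\bibitem{agt} N.~Alexeev, F.~G\"otze, A.~Tikhomirov, Asymptotic distribution of singular values of powers of random matrices, Lith. Math. J. 50 (2010).

\bibitem{at} N.~Alexeev, A.~Tikhomirov, Singular values distribution of squares of elliptic random matrices and type B Narayana polynomials, arXiv:1501.04615.

\bibitem{bc} C.~Bordenave, M.~Capitaine, Outlier eigenvalues for deformed i.i.d. random matrices, Comm. Pure Appl. Math. 69 (2016).

\bibitem{cgt} T.~Chen, A.~Greenbaum, T.~Trogdon, GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices, arXiv:2303.02042.

\bibitem{dh} K.~Dykema, U.~Haagerup, DT-operators and decomposability of Voiculescu's circular operator, Amer. J. Math. 126 (2004).

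\bibitem{ekr} L.~Erd\H{o}s, T.~Kr\"uger, D.~Renfrew, Randomly coupled differential equations with elliptic correlations, arXiv:1908.05178.

\bibitem{hks} U.~Haagerup, T.~Kemp, R.~Speicher, Resolvents of $R$-diagonal operators, Trans. Amer. Math. Soc. 362 (2010).

\bibitem{hl} U.~Haagerup, F.~Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, J. Funct. Anal. 176 (2000).

\bibitem{hs} U.~Haagerup, H.~Schultz, Invariant subspaces for operators in a general II$_1$-factor, Publ. Math. IH\'ES 109 (2009).

\bibitem{kargin} V.~Kargin, On asymptotic growth of the support of free multiplicative convolutions, Electron. Commun. Probab. 13 (2008).

\bibitem{ks} T.~Kemp, R.~Speicher, Strong Haagerup inequalities for free $R$-diagonal elements, J. Funct. Anal. 251 (2007).

\bibitem{larsen} F.~Larsen, Powers of $R$-diagonal elements, J. Operator Theory 47 (2002).

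\bibitem{male} C.~Male, The norm of polynomials in large random and deterministic matrices, Probab. Theory Related Fields 154 (2012).

\bibitem{mc} B.~Mehlig, J.~T.~Chalker, Statistical properties of eigenvectors in non-Hermitian Gaussian random matrix ensembles, J. Math. Phys. 41 (2000).

\bibitem{ns} A.~Nica, R.~Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, 2006.

\bibitem{oravecz} F.~Oravecz, On the powers of Voiculescu's circular element, Studia Math. 145 (2001).

\bibitem{schultz} H.~Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, Probab. Theory Related Fields 131 (2005).

\bibitem{sd} M.~Seleznova, N.~D\"ornemann, Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces, arXiv:2611.41087.

\bibitem{shl} D.~Shlyakhtenko, Some applications of freeness with amalgamation, J. Reine Angew. Math. 500 (1998).

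\end{thebibliography}

\end{document}
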